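# LIMITS OF STEP-SIZE SELECTION IN THE SUBGRADIENT METHOD FOR FINITE-DIMENSIONAL PROBLEMS WITH HÖLDERIAN GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a function on $\mathbb R^n$ with a unique minimizer and growth of order $p$, a subgradient oracle, and a starting point. Let $\rho_k$ be the least distance to the minimizer achievable in $k$ unconstrained subgradient steps, when the nonnegative step sizes may be chosen with full knowledge of the problem. For convex functions and $p>1$ the classical estimate is $\rho_k^{2p-2}=O(1/k)$. We prove that it improves to $o(1/k)$ in every finite dimension. In the plane, a nonincreasing sequence $r_k$ is, up to a constant, a lower bound on $\rho_k$ for some convex problem if and only if $\sum r_k^{2p-2}<\infty$. This criterion fails in dimension three. In dimension $2D+2$ the gain over $1/k$ can be bounded, for all $k$, by a constant times the square of the $D$-th inverse Ackermann function. For Hölder quasiconvex functions the classical sublinear rate is attained in the plane.

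## 1. Introduction

We study the subgradient method for the problem
$$f(z)\to\min_{z\in\mathbb R^n},$$
where $f$ is convex or quasiconvex and has a unique minimizer. We place the minimizer at the origin and set $f(0)=0$. On every bounded set, with constants depending on the set, we assume
$$f(z)\ge\mu\|z\|^p,\qquad |f(z)-f(z')|\le M_\nu\|z-z'\|^\nu. \tag{1}$$
Unless stated otherwise, $0<\nu\le1\le p$ and $\nu<p$. For convex functions we take $\nu=1$. Put $\gamma=2(p/\nu-1)$. The method is
$$z_{k+1}=z_k-h_k\,g(z_k),\qquad h_k\ge0, \tag{2}$$
where the oracle $g$ is a fixed selection of (Clarke) subgradients.

For Lipschitz convex functions with a sharp minimum ($p=1$), Polyak's step gives linear convergence [2]. Stonyakin, Ablaev and Baran [1] extended this to weakly $\beta$-quasiconvex and to quasiconvex functions. Section 4 of [1] also asserts that a suitable step gives linear convergence for every Hölder exponent and, after passing to $f^{1/p}$, for every $p$. This raises the question of how much the choice of steps can achieve on one fixed problem $(f,g,z_0)$. We measure this by
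$$\rho_k=\inf_{h_0,\dots,h_{k-1}\ge0}\|z_k\|.$$
A lower bound on $\rho_k$ covers all schedules, line searches and adaptive rules at once. It also covers the passage to $f^{1/p}$, which does not change the step directions.

The standard upper bound is $\rho_k^\gamma=O(1/k)$; see [3], and [4] for rates in the quasiconvex case. The matching oracle lower bounds, from Nemirovski and Yudin [5] to the exact result of Wang under error bounds [6], use a function and a dimension that depend on the number of steps. Hinder and Jiang [7] combine hard instances with summable weights into one function, an idea we also use. Their deterministic lower bounds hold in Hilbert space and along a subsequence. These arguments cannot settle our question, since in fixed dimension cutting-plane methods converge linearly. The fixed-dimension results [8, 9] concern constant steps and the Armijo–Wolfe search.

Step sizes alone can also be powerful. For smooth functions with fourth-order growth, Davis, Drusvyatskiy and Jiang [10] obtain nearly linear local convergence by alternating short steps towards a ravine with long steps along it. Our upper bounds use the same alternation, which goes back to Gelfand and Tsetlin.

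The paper has three main sections. Call a positive nonincreasing sequence $r_k$ a *lower rate* for a class of problems if some problem in the class has $\rho_k\ge cr_k$ for all $k\ge1$, with $c>0$. The results are as follows.

| Class | Lower rates | Reference |
|---|---|---|
| quasiconvex, $n=2$, oracle as in Theorem 1.1 | exactly those with $\sup_k kr_k^\gamma<\infty$ | Theorems 1.1, 2.2 |
| convex, $n=2$ | exactly those with $\sum_k r_k^\gamma<\infty$ | Theorems 3.1, 3.3 |
| convex, any $n$ | must satisfy $kr_k^\gamma\to0$ | Theorem 4.1 |
| convex, $n=3$ | include $r_k^\gamma\asymp1/(k(\ln\ln k)^2)$ | Theorem 4.2 |
| convex, $n=2D+2$ | include $r_k^\gamma=1/(k\Lambda_D(k)^2)$ | Theorem 4.2 |

Here $\Lambda_1\approx\log^*$, $\Lambda_2,\dots$ is the inverse Ackermann hierarchy. In particular, the linear rate asserted in [1] fails in general when $\nu<p$ (Remark 2.4).

Two restrictions apply throughout. In the lower bounds the oracle is part of the example, and at a kink it differentiates an active piece. The convex upper bounds hold for every oracle, but their steps use knowledge of $f$. They delimit the possible lower bounds and are not practical algorithms.

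The norm is Euclidean, $s_+=\max\{s,0\}$, and $\operatorname{sgn}0=1$. We first recall the classical estimate.

**Theorem 1.1.** *Let $f$ satisfy (1). Suppose that for $z\ne0$ we have $g(z)\ne0$ and $\langle g(z),z'-z\rangle\le0$ whenever $f(z')<f(z)$. Then steps of length $(f(z_k)/M_\nu)^{1/\nu}$ give $\|z_k\|^\gamma=O(1/k)$.*

Indeed, $f<f(z)$ on the open ball of radius $(f(z)/M_\nu)^{1/\nu}$ about the origin. So $\langle g(z),z\rangle/\|g(z)\|$ is at least this radius (cf. [11, Lemma 3.2.1]). Hence $\|z_{k+1}\|^2\le\|z_k\|^2-(\mu/M_\nu)^{2/\nu}\|z_k\|^{2+\gamma}$, which gives the estimate.

## 2. Lower bounds for arbitrary steps in the minimization of Hölder quasiconvex functions

Our main examples are ravines. Near the floor the antigradient points slightly towards the minimizer, and higher up it points slightly away. The progress of a long step is then lost on the way back to the floor.

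Let $x,y$ be two of the coordinates, with initial values $x=1$, $y=0$. Suppose that for $z\neq0$ the corresponding components of $g(z)$ are a positive multiple of $(\tau(z),\operatorname{sgn}y)$. We call $\tau$ the *tilt*. Let $a:(0,\infty)\to(0,1]$ be nondecreasing, and let $W(t)>0$ satisfy $a(t)W(t)\le t/6$. Assume that for all $t>0$
$$x\le t\ \Rightarrow\ \tau\le a(t);\qquad x\le t,\ |y|>W(t)\ \Rightarrow\ \tau\le-a(t). \tag{3}$$
With $\sup\varnothing=0$, define
$$\omega'(s)=\sup\{a(t):W(t)<s\},\qquad \omega(s)=\int_0^s\omega',\qquad \Phi=x+\omega(|y|).$$
Then $\omega$ is convex, $0\le\omega'\le1$, and $\omega'\ge a(t)$ on $(W(t),\infty)$. Also $x\le\Phi\le2\|z\|$.

**Lemma 2.1.** *Under these assumptions, for any steps:*

1. *a step from a point with $x\le t$ and $|y|>W(t)$ does not decrease $\Phi$;*
2. *$\Phi(z_{k+1})\ge\Phi(z_k)/2>0$;*
3. *$2\rho_k\ge t/2-3k\,a(t)W(t)$ for $0<t\le2$.*

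*Proof.* A step has the form $x'=x-\ell\tau$, $y'=y-\ell\operatorname{sgn}y$, where $\ell\ge0$ and $|y|-|y'|\le\ell\le|y|+|y'|$. Let $x\le t$.

Suppose $W(t')<|y|$ for some $t'\ge t$. Then the supremum defining $\omega'(|y|)$ can be restricted to arguments $\ge t$, and (3) gives $\tau\le-\omega'(|y|)$. Since $\omega(|y'|)\ge\omega(|y|)-\ell\omega'(|y|)$, the function $\Phi$ does not decrease. This proves 1.

Otherwise $|y|\le W(t)$ and $\omega(|y|)\le a(t)W(t)$. The new value of $\Phi$ is then at least
$$x-a(t)(|y|+|y'|)+a(t)(|y'|-W(t))\ge\Phi-3a(t)W(t).$$
Taking $t=\Phi$ proves 2. It follows that $\min\{\Phi,t/2\}$ falls by at most $3a(t)W(t)$ in each step: use 2 if $\Phi>t$, and the estimates above otherwise. This proves 3. ∎

**Theorem 2.2.** *For $0<\nu\le1\le p$ with $\nu<p$ there is a quasiconvex function on $\mathbb R^2$ that satisfies (1) and is locally Lipschitz off the origin, with an oracle as in Theorem 1.1, such that $\rho_k\ge\frac18(2k)^{-1/\gamma}$ for all $k\ge1$ from $z_0=(1,0)$.*

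*Proof.* Put $q=p/\nu$ and $a(t)=\frac14\big(\frac t{1+t}\big)^{q-1}$. Consider the rhombi
$$S_t=\{(x,y):\ |y|\le a(t)(t+x),\ \ |y|\le a(t)(3t-x)\}.$$
On $S_t$ both right-hand sides have $t$-derivative at least $a(t)$. The rhombi increase strictly, shrink to the origin as $t\to0$, and exhaust the plane. So each $z\ne0$ lies on the boundary of exactly one rhombus $S_{T(z)}$. With $T(0)=0$, the function $T$ is continuous and quasiconvex, and $T(z)\ge\|z\|/3$.

By the implicit function theorem, near any $z\ne0$ the function $T$ is the maximum of one or two smooth functions. Their gradients are normal to the sides of the rhombus and have norm at most $2/a(T)$. Since $(ta(t))'\le qa(t)$, the function $Ta(T)$ is $2q$-Lipschitz. Hence $f=(Ta(T))^\nu$ satisfies (1). Let the oracle differentiate an active piece, choosing the upper side when $y=0$.

The tilt is $a(T)$ on the right sides, where $x\ge T$, and $-a(T)$ on the left sides. If $x\le t$ and $|y|>2ta(t)$, then $T>t\ge x$. Thus (3) holds with $W(t)=2ta(t)$, and $a(t)W(t)\le t\min\{1,t^\gamma\}/8$. Apply Lemma 2.1 with $t=(2k)^{-1/\gamma}$. ∎

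**Remark 2.3.** The value $\nu=0$, allowed in [1], admits no rate at all. Given $1\ge r_k\downarrow0$, choose a smooth nondecreasing $a$ with $0<a\le1/4$ and $a(r_k)^2\le1/(24k)$. Then $T/(1+T)$ is bounded, continuous, quasiconvex and sharp on bounded sets, and $\rho_k\ge r_k/8$.

**Remark 2.4.** In the plane, statement 3 of Lemma 2.1 remains true if every step is followed by projection onto $Q=\{|y|\le x\le1\}$. Indeed, a point with $\Phi>0$ has $x+|y|>0$. Its projection either has $x=1$, or is obtained by increasing $x$ and decreasing $|y|$ by the same amount. In both cases $\min\{\Phi,1\}$ does not decrease.

On $Q$ the conditions (1) hold globally, as in [1]. So Theorems 2.2 and 3.1 contradict the linear rates claimed in Examples 2 and 3 of [1]. Theorem 4.3 of [1] is correct under its hypothesis $f(z)\le M\langle g(z),z\rangle/\|g(z)\|$. However, Proposition 4.1 there derives that hypothesis from local Lipschitz continuity at every point, and $f^{1/p}$ need not be Lipschitz near the minimizer.

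**Example 1.** For $p=\nu=1$, Corollary 3.2 of [1] gives $\|z_k\|^2\le(1-\alpha^2\beta^2/M^2)^k\|z_0\|^2$. It applies to $M$-Lipschitz functions with $f\ge\alpha\|z\|$ and $\langle g(z),z\rangle\ge\beta f(z)$, where $0<\beta\le1$. As $M/\alpha\to\infty$, no steps improve the leading constant of this exponent, even in the plane.

Let $K$ be large and $\xi=K^{-1/2}$. In polar coordinates put $f=r\exp(u(\ln r)+v(\varphi))$, where $u,v$ are periodic sawtooth functions with values in $[0,\xi]$. The slopes of $v$ are $\pm K$. The function $u$ has period $\xi$, slope $\beta-1$ on an interval of length $\xi-\xi^2$, and a slope in $[0,1/\xi-1]$ on the rest of the period. The gradient has polar components $(f/r)(1+u',\pm K)$. So the assumptions hold with $\alpha=1$ and $M=K(1+O(\xi))$.

A step lowers $\ln r$ by at most $(1+u')^2/(2K^2)$. This equals $\beta^2/(2K^2)$ inside the long intervals and is at most $\xi^2/2$ everywhere. Crossing a period therefore takes at least $(2\xi-3\xi^2)K^2/\beta^2$ steps, and
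$$\liminf_{k\to\infty}k^{-1}\ln\rho_k^2\ge-(1+O(\xi))\,\alpha^2\beta^2/M^2 .$$

## 3. An exact criterion for convex functions of two variables

In our convex examples, reversing the tilt at a given scale requires an increase in the slope of the ravine walls. These increases must be summable over the scales. We show that in the plane this is the only restriction. From now on $\gamma=2p-2>0$.

**Theorem 3.1.** *Let $1\ge r_1\ge r_2\ge\dots>0$ and $\sum r_k^\gamma<\infty$. There is a Lipschitz convex function on $\mathbb R^2$ satisfying (1), with an oracle, such that $\rho_k\ge r_k/8$ for all $k\ge1$ from $z_0=(1,0)$. For $p=2$ the function is strongly convex on $[-1,1]^2$.*

*Proof.* For $j\ge0$ put $N_j=1+\#\{k:r_k>2^{-j-1}\}$. Changing the order of summation shows that $S=\sum_jN_j2^{-j\gamma}$ is finite. Set
$$\sigma_j=N_j2^{-j\gamma}/S,\qquad\varepsilon=(48S)^{-1/2},\qquad a_j=\varepsilon2^{-j(p-1)},\qquad\phi(x)=\int_0^{|x|}\min\{s,1\}^{p-1}ds,$$
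$$f(x,y)=|y|+\varepsilon\phi(x)+\varepsilon\phi(y)+\sum_{j\ge0}(\sigma_j|y|-4a_jx)_+ .$$
This function has the stated convexity, Lipschitz and growth properties. The oracle differentiates term by term, taking the derivative of $s_+$ at zero to be zero. Its $y$-component is $\operatorname{sgn}y$ times a number in $[1,3]$.

For $2^{-j-1}<t\le2^{-j}$, and with $j=0$ for $t>1$, put $a(t)=a_j$ and $W(t)=4a_jt/\sigma_j$. If $x\le t$, the $x$-component of $g$ is at most $a_j$. If also $|y|>W(t)$, the $j$-th term of the sum is positive and this component is at most $-3a_j$. So (3) holds, and $a(t)W(t)=t/(12N_j)$. For $t=r_k$ we have $N_j\ge k$, and Lemma 2.1 gives the result. ∎

For the converse, let $f$ be any convex function on $\mathbb R^2$ satisfying (1). Multiply it by a constant so that it is $1$-Lipschitz on the unit ball. We measure progress by
$$\Pi(z)=\|z\|f(z).$$
This function is coercive, and $\Pi(tz)\le t\Pi(z)$ for $0\le t\le1$. Near the origin, $\Pi(z)\le\|z\|^2$.

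We also need a measure of the steepness of the walls. For small $d$ and $0<\vartheta\le1$, let $R(d,\vartheta)$ be the maximum of $a_+a_-$ over unit vectors $e$ and numbers $a_\pm\ge0$ such that, for both signs,
$$f(w)\ge a_\pm(\pm\langle e,w\rangle-\vartheta d)\qquad\text{for all }\|w\|\le2d. \tag{4}$$
Testing $w=\pm2de$ gives $a_\pm\le2$, so the maximum is attained and $R\le4$. The function $R$ is nondecreasing in $\vartheta$. It is also nondecreasing in $d$, because $f(w)\ge f(tw)/t$ for $0<t\le1$.

The next lemma says that three steps make good progress unless $R$ drops at the current scale.

**Lemma 3.2.** *Let $\zeta\neq0$ be close enough to the origin, and let $z\ne0$ minimize $\Pi$ on the ray $\{\zeta-hg(\zeta):h\ge0\}$. Put $d=\|z\|$ and $\lambda=f(z)/d$. There are three steps from $\zeta$ whose endpoints have norm at most $2d$ and whose last endpoint has $\Pi\le(1-\Gamma)\Pi(z)$. Here $\Gamma\le1$ and, with an absolute constant $c>0$, one of the following holds:*

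*(I) $\Gamma\ge c\lambda^{3/2}$.*

*(II) For some $\theta\in[\lambda,10^{-4}]$ we have $R(d,6\theta)\ge(\lambda/2\theta)^2$ and*
$$\Gamma\ge\frac{c\lambda\theta}{\eta},\qquad\text{where }\ \eta=1-\frac{R(d,\theta/100)}{R(d,6\theta)}>0 .$$

*Proof.* Replace $f$ by $f(d\,\cdot)/d$ and rotate, so that $z=(1,0)$ and $f(z)=\Pi(z)=\lambda$. Let $g_1,g_2\in\partial f(z)$ be limit points of the oracle's outputs as we approach $z$ along the ray, from before $z$ and from beyond it respectively. If $z=\zeta$, take $g_1=g(\zeta)$. The one-sided optimality conditions give
$$\langle g_1+\lambda z,\,g(\zeta)\rangle\ge0\ge\langle g_2+\lambda z,\,g(\zeta)\rangle. \tag{5}$$
For $z=\zeta$ the first inequality follows from $\langle g(\zeta),\zeta\rangle>0$.

It suffices to describe a step from $z$ along $-g_1$ or $-g_2$ to a point $z'$, and then a final step for each $g'\in\partial f(z')$. To realize such a plan, end the first step at points of the ray tending to $z$ whose oracle outputs tend to the chosen $g_i$. The second endpoints tend to $z'$, and along a subsequence their oracle outputs tend to some $g'\in\partial f(z')$. The third endpoints then tend to the planned one. So at least half of the planned relative decrease of $\Pi$ is achieved.

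Put $\theta=\max_i\langle g_i,z\rangle/\|g_i\|$. Then $\lambda\le\theta\le1$.

*A short step gives relative decrease $\theta^2/4$.* Move a distance $\theta/2$ along $-g_i$ for the maximizing $i$. Then $\|z'\|^2=1-3\theta^2/4$ and $\langle z',z\rangle=1-\theta^2/2$. If $f(z')\le\lambda$, stop there.

Otherwise $-g'$ has positive inner product with both $z-z'$ and $-z'$. These two vectors are independent and form an obtuse angle, so $-g'$ is a positive combination of them. Hence the last step can end at a point $tz$ with $0\le t\le1$. Since $\langle z',tz-z'\rangle\le0$, we get $t\le1-\theta^2/4$.

This gives (I) unless $\theta\le10^{-4}\lambda^{3/4}$, which we now assume.

*The two subgradients belong to opposite walls.* Each $g_i$ has the form $s_i(\tau_i,\pm1)$ with $0<\tau_i\le2\theta$ and $s_i\tau_i\ge\lambda$. Suppose the signs agree. By (5), the search line then has a normal $(\tau,\pm1)$ with $0<\tau\le4\theta$, so it passes within $4\theta$ of the origin. Its point nearest to the origin lies on the ray, because $\langle g(\zeta),\zeta\rangle>0$. At that point $\Pi\le16\theta^2<\lambda$, a contradiction.

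So we may write the two subgradients as $g_\pm=s_\pm(\tau_\pm,\pm1)$, with $\tau_++\tau_-\ge\theta$ and $s_\pm\ge s_0:=\lambda/(2\theta)$. On the ball of radius $2$ they give $f\ge s_\pm(\pm y-6\theta)$. Hence $R(d,6\theta)\ge s_0^2$. If $\eta>10^{-4}s_0$, the short step gives (II). Assume from now on that $\eta\le10^{-4}s_0$.

*A long step.* With the convention $1/0=\infty$, put
$$H=\min\Big\{\frac{\sqrt\lambda}4,\ \frac{\theta}{100\eta}\Big\}\ \ge\ \frac{100\,\theta}{s_0}.$$
We shall obtain relative decrease $H\theta/4$. Since $\theta\ge\lambda$, this gives (I) or (II).

Take $e,a_\pm$ attaining $R(d,\theta/100)\ge s_0^2/2$. Then $a_\pm\ge s_0^2/4$, and (4) at $z$ gives $|\langle e,z\rangle|\le9\theta/s_0$. So we may take $e=(\kappa,1)/\sqrt{1+\kappa^2}$ with $|\kappa|\le H/4$. One of the numbers $\tau_+-\kappa$ and $\tau_-+\kappa$ is at least $\theta/2$. After a reflection, assume it is the second. With $Y=y+\kappa x$ and $b=a_+/\sqrt{1+\kappa^2}$ we have
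$$f\ge b\,(Y-\theta/50)\qquad\text{on the ball of radius }2. \tag{6}$$

Step along $-g_-$ to $z'=(1-H\tau_-,H)$. The subgradient $g_+$ shows that $f(z')>\lambda$. Hence $g'$ has positive inner product with $z'-z$ and with $z'$, and therefore with their positive combination $(0,1)$. Write $g'=s(\tau,1)$ with $s>0$. The last ray meets the axis $y=0$ at $x=1-H(\tau_-+\tau)$.

Suppose $\tau_-+\tau\ge\theta/4$. If this $x$ is nonnegative, stopping there gives the required decrease. If it is negative, the ray first crosses the axis $x=0$, at a point where $\Pi\le H^2\le\lambda/16$.

It remains to exclude $\tau_-+\tau<\theta/4$. In that case $\kappa-\tau>\theta/4$. The affine minorant of $f$ at $z'$ is $s(Y-(\kappa-\tau)x-c')$, where $c'\ge0$ because $f(0)=0$. Put $u=\kappa-\tau+c'>\theta/4$. Then
$$f\ge s\,(Y-2u)\qquad\text{on the ball of radius }2. \tag{7}$$
At $z'$ we have $x\ge1/2$ and $3H/4\le Y\le5H/4$, so
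$$s(Y-u/2)\ge f(z')\ge b(Y-\theta/50)>0 .$$
Since $\theta/50\le u/4$, this gives first $s>b$ and then $s-b\ge su/(5H)$.

Now take the convex combination of (6) and (7) that gives (7) the weight $b\theta/(4su)<1$. It yields $f\ge b'(Y-\theta)$ with $b'\ge b(1+\theta/(20H))$. Keeping $e$ and $a_-$, we conclude that
$$R(d,6\theta)\ge\Big(1+\frac{\theta}{20H}\Big)R(d,\theta/100).$$
Thus $\eta\ge\theta/(40H)$, contrary to the definition of $H$. ∎

**Theorem 3.3.** *Let $f$ be convex on $\mathbb R^2$ and satisfy (1) with $p>1$. For every oracle and starting point there are steps with $\sum_k\|z_k\|^\gamma<\infty$.*

*Proof.* Use Theorem 1.1 to come close to the origin, and then repeat the cycle of Lemma 3.2. If the origin is reached, there is nothing to prove.

Define $d_j$ by $\mu d_j^{p-1}=2^{-j}$. Give each cycle the indices $j,l$ for which $d_j\le d<d_{j-1}$ and $2^{l-j}\le\lambda<2^{l+1-j}$. By (1), $l\ge0$. Such a cycle contributes $O(4^{-j})$ to the series.

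For fixed $j,l$ the values $\Pi(z)=\lambda d^2$ lie within a constant factor of each other. Each cycle multiplies $\Pi(z)$ by at most $1-\Gamma$. So the sum of $\Gamma$ over the cycles with these indices is $O(1)$. In particular, there are $O(2^{3(j-l)/2})$ such cycles of type (I), and all cycles of type (I) together contribute $O(\sum_{j,l}2^{-j/2-3l/2})<\infty$.

Give a cycle of type (II) a third index $i\ge0$, with $2^{i-j}\le\theta<2^{i+1-j}$. For $j\ge i$ with $d_j$ small, put
$$E_{i,j}=\ln\max\{R(d_j,2^{i-j}),\,4^{-i-3}\}.$$
This sequence is nonincreasing in $j$ and stays in an interval of length $O(i+1)$. For the cycle in question, $i\le j-4$ and $R(d,6\theta)\ge4^{-i-2}$. Monotonicity of $R$ gives
$$E_{i,j-4}-E_{i,j+7}\ge\min\{-\ln(1-\eta),\ \ln4\}\ge\eta .$$
So there are $O\big(4^j2^{-l-i}(E_{i,j-4}-E_{i,j+7})\big)$ cycles with indices $j,l,i$. Their total contribution is at most a constant times
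$$\sum_{i,l\ge0}2^{-l-i}\sum_j(E_{i,j-4}-E_{i,j+7})=O\Big(\sum_{i\ge0}(i+1)2^{-i}\Big)<\infty. \qquad ∎$$

**Corollary 3.4.** *A positive nonincreasing sequence is a lower rate for convex problems in the plane with growth of order $p>1$ if and only if $\sum r_k^{2p-2}<\infty$.*

**Example 2.** Let $p=2$ and $\delta>0$. There is a convex problem in the plane on which every choice of steps has $\|z_k\|^2\ge c/(k\ln^{1+\delta}k)$ for all $k\ge2$. No such problem exists for $\delta=0$.

## 4. On the gain from the choice of steps for convex functions in higher dimensions

We first show that Theorem 2.2 has no convex analogue in any finite dimension.

**Theorem 4.1.** *Let $f$ be convex on $\mathbb R^n$ and satisfy (1) with $p>1$. For every oracle and starting point, $k\rho_k^\gamma\to0$.*

*Proof.* Assume that $f$ is $1$-Lipschitz on the unit ball. Fix $L\ge2$. We show that for all small $d$, any point of norm at most $d$ can be brought to norm at most $d/2$ in $O(d^{-\gamma}L^{-1}\ln L)$ steps, with a constant independent of $L$ and $d$. Summation over dyadic $d$ then shows that distance $d$ can be reached in $o(d^{-\gamma})$ steps, as required.

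Let $F$ be the face of $\partial f(0)$ that contains $0$ in its relative interior. Write $z=v+y$, with $y\in\operatorname{span}F$ and $v$ orthogonal to $F$. For some $c\in(0,1]$,
$$f(z)\ge\max_{a\in F}\langle a,y\rangle\ge c\|y\|.$$
Put $\chi(g)=\operatorname{dist}(g,F)$. For $g\in\partial f(z)$ with $\|z\|<1$, the component of $g$ orthogonal to $F$ has norm at most $\chi(g)\le1$. Moreover,
$$\langle g,v\rangle\ge f(z)-\langle g,y\rangle\ge-\chi(g)\|y\|. \tag{8}$$

A convex combination of points of $\partial f(0)$ that equals zero involves only points of $F$. So for any $\eta>0$ the point $(0,\eta)$ lies outside the compact set $\operatorname{conv}\{(g,\chi(g)):g\in\partial f(0)\}$, which contains $(0,0)$. Strict separation gives a vector $u$ such that
$$\chi(g)<\eta+\langle u,g\rangle \tag{9}$$
on $\partial f(0)$. By upper semicontinuity, (9) holds for all subgradients at points near the origin.

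Put $m=\mu(d/2)^p$, $H=Lm$ and $B=3H/c$. Let $\bar y$ be the projection of $y$ onto the ball of radius $B$, and set
$$\Psi=\|z-\bar y\|^2=\|v\|^2+(\|y\|-B)_+^2 .$$
As long as $\|z\|>d/2$ we have $f=f(z)\ge m$. We use two kinds of step.

*Long step.* If $\langle g,z-\bar y\rangle\ge f/2$, take $h=H$. When $\|y\|\ge B-H$ we have $f\ge2H$, so $\Psi$ changes by at most $-Hf+H^2\le-Hm/2$. When $\|y\|<B-H$ only the term $\|v\|^2$ changes, and it changes by at most $-Hm+H^2\chi(g)$.

*Short step.* Otherwise $\langle g,\bar y\rangle>f/2$. Then $f<2B$ and $m/2<\|y\|\le2B/c$. Take $h=cf/6\le H$. The quantity $\|y\|^2$ decreases by at least $hf/2\ge c^3\|y\|^2/12$. By (8), $\Psi$ increases by at most $5Bh\chi(g)/c$.

Short steps contract $\|y\|$ and occur only in a range of ratio $O(L)$. So any $\ell$ consecutive steps include a long one, for some $\ell=O(\ln L)$. Choose $\eta=c^2/(60L\ell)$, and number the iterates of this stage from zero. By (9),
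$$\sum_{k<T}h_k\chi(g(z_k))\le\eta TH+\langle u,z_0-z_T\rangle .$$
Therefore
$$\Psi(z_T)\le d^2+\frac{Hm}2-\frac{THm}{4\ell}+\frac{5B}c\|u\|\,\|z_0-z_T\| .$$

We have $H,B=o(d)$, because $p>1$. Suppose the earlier iterates have norm at most $3d$, with $d$ small. Then (9) applies to them, $\|z_T\|\le4d$, and $\Psi(z_T)\le2d^2-THm/(4\ell)$. This gives $\|z_T\|\le\sqrt2\,d+B\le3d$, so the estimate holds by induction throughout the stage. Since $\Psi\ge0$, the stage has at most $8\ell d^2/(Lm^2)$ steps. ∎

In the plane, Theorem 3.3 gives a logarithmic gain along a subsequence. In higher dimensions the gain can be far smaller for all $k$. Define
$$A_0(l)=2^l,\qquad A_i(0)=1,\quad A_i(l+1)=A_{i-1}(A_i(l))\quad(i\ge1),\qquad\Lambda_D(k)=\min\{l:A_D(l)>k\}.$$
Thus $A_1$ is the tower function. By induction, $A_i(l+1)\ge2A_i(l)$.

**Theorem 4.2.** *Let $p>1$. There are Lipschitz convex functions satisfying (1), with oracles and starting points, such that:*

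*(a) on $\mathbb R^3$, $\ \rho_k^\gamma\ge c/(k(\ln\ln k)^2)$ for all $k\ge3$;*

*(b) on $\mathbb R^{2D+2}$, for any given $D\ge1$, $\ \rho_k^\gamma\ge c/(k\Lambda_D(k)^2)$ for all $k\ge1$.*

*The constant $c>0$ depends only on $p$ and the dimension.*

The additional coordinates act as gates. A long step that advances one coordinate pushes the next one back, and progress stops until that coordinate has returned. A gate keeps the same slope over many scales, so one increase in the slope of the walls serves all of those scales.

*Proof.* *Construction.* A *staircase* is a nondecreasing step function $a$ on $(0,\infty)$ with positive values $a^{(0)}>a^{(1)}>\cdots$. Its $l$-th stair has a weight $\sigma^{(l)}\ge32a^{(l)}$. Associate with it the convex functions
$$\psi(x)=\int_0^{|x|}a,\qquad P(x,y)=\sum_l\big(\sigma^{(l)}|y|-4a^{(l)}x\big)_+ .$$
We use one coordinate $y$ and $n-1$ further coordinates, each with its own staircase. The weights are always $\sigma^{(l)}=1/(2n(l+1)^2)$. Put
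$$f=|y|+\max\Big\{|y|,\ \max_j\psi_j(x_j)\Big\}+\sum_jP_j(x_j,y).$$
Start from $y=0$ and all $x_j=1$. The oracle selects one active piece of the maximum and differentiates term by term.

As in Theorem 3.1, each pair $(x_j,y)$ satisfies (3) with $W(t)=4a(t)t/\sigma(t)\le t/8$, where $\sigma(t)$ is the weight of the stair containing $t$. The tilt of $x_j$ is positive only if $\psi_j$ is selected and $x_j>0$.

We describe the stairs in terms of $L=\log_2(1/t)$. Stair $0$ also covers all smaller values of $L$.

- The coordinate of level $0$ has $a^{(l)}=\varepsilon2^{-l(p-1)}$ for $l\le L<l+1$.
- In (a), put $D=1$. There is one coordinate of level $1$, with $a^{(l)}=\varepsilon2^{-l}$ for $2^l\le L<2^{l+1}$.
- In (b), each level $i=1,\dots,D$ has two coordinates, indexed by $\kappa\in\{1,2\}$. They have $a^{(l)}=\varepsilon4^{-A_i(l)}$ for $\kappa A_i(l)^2\le L<\kappa A_i(l+1)^2$.

For small $\varepsilon$ the condition $\sigma^{(l)}\ge32a^{(l)}$ holds. As $t\to0$ we have $\psi(t)\asymp t^p$ at level $0$, and $\psi(t)=t^{1+o(1)}$ at the other levels. So (1) holds.

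*A chain of coordinates.* Fix a small $t_0>0$. We choose one coordinate $x_i$ and a scale $t_i$ at each level. Write $a_i,\sigma_i,W_i$ for the values of its functions at $t_i$. Put $m_i=a_it_i$ and $L_i=\log_2(1/t_i)$, so that $W_i=4m_i/\sigma_i$. For $i\ge1$ define $t_i$ by
$$\psi_i(t_i/4)=m_{i-1}.$$
Then $L_i\sim pL_0$ as $t_0\to0$, whichever coordinates are chosen. We claim that they can be chosen so that
$$4m_{i-1}\le m_i\le16m_{i-1},\qquad8a_i^2\le\sigma_{i-1}. \tag{10}$$

The inequality $4m_{i-1}\le m_i$ follows from monotonicity of the staircase. The inequality $m_i\le16m_{i-1}$ holds if the staircase satisfies $a(t_i)\le2a(t_i/8)$. In (a) this is true for small $t_0$. In (b) it can fail only if a breakpoint lies in $(L_i,L_i+3]$. The breakpoints of the two coordinates of level $i$ differ by a factor of at least $2$, so it holds for at least one of them.

For the last inequality of (10), take $\varepsilon$ small. In (a) it follows from $a_1\le2\varepsilon/L_1$ and $\sigma_0\ge1/(2n(L_0+1)^2)$. In (b), let $t_i$ lie on stair $l$ and put $N=A_i(l)$. Then
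$$L_{i-1}\le2L_i<4A_{i-1}(N)^2\le A_{i-1}(N+1)^2 .$$
So the stair of $t_{i-1}$ has index at most $N$ if $i\ge2$, and index less than $4^{N+1}$ if $i=1$. In both cases $\sigma_{i-1}\ge16^{-N-1}/(2n)$, while $a_i^2=\varepsilon^216^{-N}$. This proves (10). In particular,
$$t_i/(8a_i)\ge W_{i-1}. \tag{11}$$

*The potential.* Let $\omega_i$ be the function of Lemma 2.1 for the pair $(x_i,y)$, and put
$$U_i=\frac1{a_i}\min\Big\{x_i+\omega_i(\max\{|y|,W_i\}),\ \frac{t_i}2\Big\}.$$
Each $U_i$ starts at its largest possible value. A step does not decrease $U_i$ in any of these cases:

- $x_i>t_i$, by statement 2 of Lemma 2.1;
- $x_i\le t_i$ and $|y|>W_i$, by statement 1;
- $|y|\le W_i$ and the tilt of $x_i$ is nonpositive.

So $U_i$ can decrease only if $\psi_i$ is selected and $0<x_i\le t_i$. This happens for at most one $i$ in each step. Consider such a step, and let $y'$ be the new value of $y$. All pieces of the maximum are at most $m_i$ before the step, so $|y|\le m_i\le W_i$. The decrease of $U_i$ is at most
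$$|y|+|y'|-(|y'|-W_i)_+\le m_i+\min\{|y'|,W_i\}.$$

Now let $j>i$. Before the step $x_j\le t_j/4$ and $|y|\le W_j$, so $x_j+\omega_j(W_j)\le3t_j/8$. The coordinate $x_j$ does not decrease. By (11), $U_j$ therefore increases by at least
$$\min\{(|y'|-W_j)_+,\ W_{j-1}\}\ge\min\{|y'|,W_{j-1}\}-\min\{|y'|,W_j\}.$$
These terms telescope. Hence $U_0+\dots+U_D$ falls by at most $m_i+W_D\le2W_D$ in any step.

After $k$ steps we thus have $U_0\ge t_0/(2a_0)-2kW_D$. Since $\omega_0(W_0)\le t_0/8$, it follows from (10) that
$$2\|z_k\|\ge\frac{3t_0}8-2ka_0W_D\ge t_0\Big(\frac38-\frac{Ck\,t_0^\gamma}{\sigma_D}\Big),$$
where $C$ depends only on $p$ and $D$.

Let $G(k)=\ln\ln k$ in (a) and $G(k)=\Lambda_D(k)$ in (b). Take $t_0^\gamma=c_1/(kG(k)^2)$. Then $L_D=O(\ln k)$, so for large $k$ we have $\sigma_D\ge c_2/G(k)^2$, with $c_2>0$ independent of $c_1$. For small $c_1$ we obtain $\rho_k\ge t_0/8$ for all large $k$. Since $\rho_k$ is nonincreasing, a smaller constant covers the remaining $k$. ∎

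## 5. Conclusion

Under Hölderian growth with $\nu<p$, no choice of steps makes the subgradient method linearly convergent in general, even for one fixed function of two variables. For Hölder quasiconvex functions the classical rate is exact. For convex functions in finite dimension the best steps always beat the classical rate by an unbounded factor, and in the plane the lower rates are exactly the sequences with $\sum r_k^{2p-2}<\infty$.

We have not found an exact criterion for convex problems with $n\ge3$. Theorem 4.2 shows that it differs from the planar one, and that no fixed level of the inverse Ackermann hierarchy can serve as a guaranteed gain in all dimensions, even along a subsequence. It also remains open whether the gains in Theorems 3.3 and 4.1 can be achieved by a step rule that sees only the oracle's answers.
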